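# Second-Order Sample-Path Optimality and the Exact Regret–Variance Frontier of Geometrically Ergodic Markov Control Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study average cost Markov control processes on Borel spaces. We assume continuity-compactness conditions and geometric ergodicity, uniform over stationary policies, with respect to a Lyapunov function that dominates the squared cost. Hernández-Lerma, Vega-Amaya and Carrasco found a policy $f_*$ whose limiting average variance $\sigma_*^2$ is least among the *stationary* average optimal policies. We consider *all* randomized history-dependent policies and prove: (i) under every policy, the upper iterated logarithm constant of the excess cost is almost surely at least $\sigma_*$, and $f_*$ attains this bound; (ii) $f_*$ has the least variance among policies whose $n$-stage regret is $o(\sqrt n)$; and (iii) if $\sigma_*>0$ and some stationary policy is not optimal, the least variance compatible with regret at most $(r+o(1))\sqrt n$, $r>0$, is exactly $\sigma_*^2\operatorname{Var}(Z\mid Z>c)$. Here $Z$ is standard normal and $c$ solves $\sigma_*E(Z\mid Z>c)=r$. If the policy may depend on the horizon, $\max(Z,c)$ replaces the truncated normal variable.

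**Key words.** Markov control processes, sample-path average cost, average variance, regret, law of the iterated logarithm, singular control.

**AMS subject classification.** 93E20, 90C40, 60F17.

## 1 Introduction

The average cost criterion does not distinguish between policies whose $n$-stage costs differ by $o(n)$. A classical way to choose among them is to minimize the limiting average variance. This was done by Mandl [12] for finite models and by Kurano [11] for Borel models with bounded costs. For Borel models with unbounded costs, Hernández-Lerma, Vega-Amaya and Carrasco [7, 8] proved that expected and sample-path average optimality coincide for stationary policies, and that one optimal stationary policy has the least variance among all of them. Other hypotheses for the variance problem appear in [19], and asymptotic normality is studied in [15].

Less is known about nonstationary policies. The closest work we know of is Kadota's [9], for countable states and finite action sets. There a stationary policy minimizes the variance within a class of optimal policies that make limited use of actions violating the optimality equation. For finite models, Mandl and Romera Ayllón [13] obtained an asymptotic bound on the distribution of the cost, and Mannor and Tsitsiklis [14] showed that memory can improve finite-horizon mean-variance performance. Laws of the iterated logarithm under stationary policies are given in [16, 18]. To our knowledge, it has not been determined how much the variance can be reduced by accepting a given sublinear increase in expected cost.

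We answer this question exactly on the scale $\sqrt n$, which is where the reduction begins (Theorem 3.7). We also show that the minimum variance stationary policy is sample-path optimal to second order against every policy (Theorem 3.6). Both theorems hold under the hypotheses of [7].

The proofs use Mandl's martingale decomposition of the cost and the two nested optimality equations of [7, 12]. They also use the smooth fit principle of singular control (see [10]) and a Lindeberg comparison for convex functions, familiar from limit theorems with uncertain variance (see [17]).

## 2 Cost criteria

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model with Borel state and action spaces, as in [5]. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and $C$ is measurable. We write $\Pi$ for the class of all randomized history-dependent policies and $\mathbf F$ for the class of deterministic stationary ones. Put
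$$Qu(x,a):=\int u(y)\,Q(dy|x,a),\qquad S_n:=\sum_{t=0}^{n-1}C(x_t,a_t).$$
A subscript $f\in\mathbf F$ indicates the substitution $a=f(x)$, as in $C_f$ and $Q_f$.

**Definition 2.1.** (a) A policy is *expected average cost* (EAC-) *optimal* if it minimizes $\limsup_n E_x^\pi S_n/n$ over $\Pi$ for every $x$. The stationary EAC-optimal policies form the class $\mathbf F_{eac}$.

(b) A policy is *sample-path average cost* (SPAC-) *optimal* if, for some constant $\hat\rho$ and all initial states, $\limsup_n S_n/n$ equals $\hat\rho$ a.s. under that policy and is at least $\hat\rho$ a.s. under every policy.

Under our assumptions the optimal EAC is a constant $\rho_*$. The following criteria are finer.

**Definition 2.2.** The *$n$-stage regret* and *variance* are
$$R_n(\pi,x):=E_x^\pi S_n-n\rho_*,\qquad V_n(\pi,x):=\operatorname{Var}_x^\pi S_n .$$
The *regret coefficient* and the *limiting average variance* are
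$$R(\pi,x):=\limsup_n\frac{R_n(\pi,x)}{\sqrt n},\qquad V(\pi,x):=\limsup_n\frac{V_n(\pi,x)}{n}.$$
The *second-order sample-path cost* is the random variable
$$J_2:=\limsup_n\frac{S_n-n\rho_*}{\sqrt{2n\log\log n}} .$$

Every policy with $R(\pi,\cdot)<\infty$ is EAC-optimal.

## 3 Main results

Fix a measurable function $W\ge1$ on $\mathbf X$. Let $B_W$ be the space of measurable functions $u$ with $\|u\|_W:=\sup|u|/W<\infty$. The letter $K$ denotes finite constants that may change from line to line.

**Assumption 3.1.** For each $x$, the set $A(x)$ is nonempty and compact, and $C(x,\cdot)$ is lower semicontinuous (l.s.c.). The function $Qu(x,\cdot)$ is continuous for $u=W$ and for every bounded measurable $u$. Moreover, $|C|\le KW$.

**Assumption 3.2.** (a) There are $\beta\in(0,1)$ and $d<\infty$ such that $QW\le\beta W+d$ on $\mathbb K$.

(b) Each $Q_f$ has an invariant probability $\mu_f$ with $\mu_f(W)<\infty$. There are $\kappa<\infty$ and $\gamma\in(0,1)$, independent of $f\in\mathbf F$, such that
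$$|Q_f^nu(x)-\mu_f(u)|\le\kappa\gamma^n\|u\|_WW(x)\qquad\forall u\in B_W,\ x\in\mathbf X,\ n\ge0. \tag{1}$$

**Assumption 3.3.** $C^2\le KW$.

**Remark 3.4.** Assumptions 3.1 and 3.3 are Assumptions 3.1 and 3.6 of [7]. Our Assumption 3.2 follows from Assumptions 3.1, 3.2 and 3.4 of [7]. Indeed, (b) is stated there, and (a) is the drift inequality of [7] for a policy $f$ that maximizes $QW(x,\cdot)$ at each $x$.

**Remark 3.5.** The following objects come from [7]; their existence is also proved in §4. Under Assumptions 3.1 and 3.2 there is $h\in B_W$ such that
$$\Delta(x,a):=C(x,a)+Qh(x,a)-h(x)-\rho_*\quad\text{satisfies}\quad\min_{a\in A(x)}\Delta(x,a)=0. \tag{2}$$
Let $A^*(x):=\{a\in A(x):\Delta(x,a)=0\}$. If Assumption 3.3 also holds, then $h^2\in B_W$, and we put $\Phi:=Q(h^2)-(Qh)^2$. There are then $\sigma_*\ge0$ and $U\in B_W$ such that
$$\Gamma(x,a):=\Phi(x,a)+QU(x,a)-U(x)-\sigma_*^2\quad\text{satisfies}\quad\min_{a\in A^*(x)}\Gamma(x,a)=0. \tag{3}$$
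We fix $f_*\in\mathbf F$ with $\Delta_{f_*}=\Gamma_{f_*}=0$.

Our first result concerns sample paths.

**Theorem 3.6.** Suppose that Assumptions 3.1 and 3.2 hold.

(a) For all $\pi\in\Pi$ and $x\in\mathbf X$, $\limsup_nS_n/n\ge\rho_*$ $P_x^\pi$-a.s. A stationary policy is SPAC-optimal if and only if it is EAC-optimal.

(b) If Assumption 3.3 also holds, then
$$J_2\ge\sigma_*\quad P_x^\pi\text{-a.s.}\qquad\forall\pi\in\Pi,\ x\in\mathbf X. \tag{4}$$
A policy $f\in\mathbf F$ attains equality a.s. if and only if $f\in\mathbf F_{eac}$ and $V(f,x)=\sigma_*^2$. In particular, $f_*$ does.

For the second result, let $Z$ be a standard normal variable with density $\varphi$ and tail $\Psi(y):=P(Z>y)$. Define
$$m(c):=E(Z\mid Z>c)=\frac{\varphi(c)}{\Psi(c)},\qquad v(c):=\operatorname{Var}(Z\mid Z>c)=1-m(c)[m(c)-c],$$
$$m_0(c):=E\max(Z,c),\qquad v_0(c):=\operatorname{Var}\max(Z,c).$$
Both $m$ and $m_0$ are increasing bijections from $\mathbb R$ onto $(0,\infty)$.

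**Theorem 3.7.** Suppose that Assumptions 3.1, 3.2 and 3.3 hold, and fix $x\in\mathbf X$.

(a) If $\pi_n\in\Pi$ and $R_n(\pi_n,x)=o(\sqrt n)$, then $\liminf_nV_n(\pi_n,x)/n\ge\sigma_*^2$. The policy $f_*$ has bounded regret, and $V_n(f_*,x)/n\to\sigma_*^2$.

(b) Suppose that $\sigma_*>0$ and $\mathbf F_{eac}\ne\mathbf F$. Given $r>0$, let $c$ solve $\sigma_*m(c)=r$. Then
$$\min\{V(\pi,x):\pi\in\Pi,\ R(\pi,x)\le r\}=\sigma_*^2\,v(c). \tag{5}$$
The minimum is attained by a deterministic policy that is the same for all $x$. Under it, $(S_n-n\rho_*)/(\sigma_*\sqrt n)$ converges in law, and in its first two moments, to $Z$ conditioned on $Z>c$.

(c) Suppose again that $\sigma_*>0$ and $\mathbf F_{eac}\ne\mathbf F$. Given $r>0$, let $c$ solve $\sigma_*m_0(c)=r$. Every sequence $\pi_n\in\Pi$ with $\limsup_nR_n(\pi_n,x)/\sqrt n\le r$ satisfies
$$\liminf_nV_n(\pi_n,x)/n\ge\sigma_*^2\,v_0(c). \tag{6}$$
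For some such sequence, $V_n(\pi_n,x)/n$ converges to the right-hand side.

(d) If $\sigma_*=0$ or $\mathbf F_{eac}=\mathbf F$, the minimization problems in (b) and (c) both have value $\sigma_*^2$ for every $r\ge0$, and $f_*$ solves them.

By (1), every $f\in\mathbf F_{eac}$ has bounded regret, so (a) contains the variance minimization result of [7, Theorem 3.8]. In the setting of (b), the condition $o(\sqrt n)$ in (a) is sharp, because $v(c)<1$ for every $c$.

## 4 Preliminary lemmas

Assumptions 3.1 and 3.2 are in force from now on. We use two standard facts. First, $Qu(x,\cdot)$ is continuous for every $u\in B_W$ [6, Lemma 8.3.7]. Second, a measurable function that is l.s.c. in $a$ has a measurable minimum and a measurable minimizer over nonempty compact action sets with Borel graph [5, Appendix D].

Let $Tu(x):=\max_{a\in A(x)}Qu(x,a)$ and $\mathcal F_t:=\sigma(x_0,a_0,\dots,x_t,a_t)$. Assumption 3.2(a) gives
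$$E_x^\pi W(x_t)\le T^tW(x)\le\beta^tW(x)+d/(1-\beta), \tag{7}$$
and the analogous conditional bound after any bounded stopping time.

The first lemma is known (compare [6, Chapter 10]). We include a proof because we apply it to several auxiliary costs.

**Lemma 4.1.** Let $G$ be measurable on $\mathbb K$ and l.s.c. in $a$, with $|G|\le KW$. Then some $u\in B_W$ satisfies
$$\rho+u=\min_a[G+Qu],\qquad\text{where }\rho=\min_f\mu_f(G_f).$$

*Proof.* For $\alpha\in(0,1)$, the map $u\mapsto\min_a[G+\alpha Qu]$ is a contraction for the weight $W+k$ when $k$ is large. Its fixed point equals $\sum_t\alpha^tQ_f^tG_f$ for a minimizer $f=f_\alpha$. By (1), the fixed point has the form $\rho_\alpha/(1-\alpha)+u_\alpha$, where $\rho_\alpha=\mu_f(G_f)$ and $\|u_\alpha\|_W$ are bounded in $\alpha$. Thus
$$\rho_\alpha+u_\alpha=\min_a[G+\alpha Qu_\alpha].$$

Choose $\alpha_j\uparrow1$ with $\rho_{\alpha_j}\to\rho$. Let $\overline u$ and $\underline u$ be the upper and lower limits of $u_{\alpha_j}$, and put $Hu:=\min_a[G+Qu]-\rho$. Fatou's lemma gives $\overline u\le H\overline u$. Also, $\underline u\ge H(\inf_{j\ge k}u_{\alpha_j})$ for each $k$. Minima over a compact set commute with increasing limits of l.s.c. functions, so $\underline u\ge H\underline u$.

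Hence $H^n\underline u$ decreases, and by (7),
$$H^n\underline u\ge H^n\overline u-T^n(\overline u-\underline u)\ge\overline u-KW.$$
The limit $u$ lies in $B_W$, and interchanging infima gives $Hu=u$. Integration against $\mu_f$ gives $\rho\le\mu_f(G_f)$, with equality when $f$ attains the minimum. ∎

Taking $G=C$ yields (2), with $\rho_*=\min_f\mu_f(C_f)$. Define
$$\xi_{t+1}:=h(x_{t+1})-Qh(x_t,a_t),\qquad M_n:=\sum_{t=1}^n\xi_t,\qquad L_n:=\sum_{t<n}\Delta(x_t,a_t).$$
Under any policy, $M$ is a martingale, $L$ is nonnegative and nondecreasing, and
$$S_n-n\rho_*=M_n+L_n+h(x_0)-h(x_n). \tag{8}$$
By (7), this shows that $\rho_*$ is the optimal EAC.

Now suppose that Assumption 3.3 holds. Applying the Cauchy–Schwarz inequality to the measure $|Q_f^n(\cdot|x)-\mu_f|$, we get from (1) that
$$|Q_f^nu(x)-\mu_f(u)|\le(2\kappa\gamma^nW(x))^{1/2}\quad\text{whenever }|u|\le\sqrt W. \tag{9}$$
If $\Delta_f=0$, then $h-\mu_f(h)=\sum_t(Q_f^tC_f-\rho_*)$. Hence $|h|\le K\sqrt W$, $\Delta\le K\sqrt W$ and $\Phi\le KW$, and $\Phi$ is continuous in $a$. Lemma 4.1, for the model with action sets $A^*(x)$ and cost $\Phi$, now yields (3).

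For fixed $x$, (7) and (8) give, uniformly in $\pi$,
$$R_n(\pi,x)=EL_n+O(1),\qquad V_n(\pi,x)^{1/2}=[\operatorname{Var}(M_n+L_n)]^{1/2}+O(1). \tag{10}$$
Write $\Phi_t:=\Phi(x_t,a_t)=E(\xi_{t+1}^2|\mathcal F_t)$ and $\langle M\rangle_n:=\sum_{t<n}\Phi_t$. Under $f_*$ we have $L_n=0$ and, by (3), $EM_n^2=n\sigma_*^2+O(1)$. This proves the assertion about $f_*$ in Theorem 3.7(a).

In the next two lemmas, *uniformly* means uniformly over $\pi\in\Pi$ and over initial states with $W(x)\le\sqrt n$. We put $W_k:=W\mathbf 1_{\{W>k\}}$.

**Lemma 4.2.** (a) If $g_k\in B_W$ and $g_k\downarrow0$ pointwise, there are numbers $\varepsilon_k\to0$ such that, for each $k$,
$$\sum_{t\le n}Eg_k(x_t)\le n\varepsilon_k+o(n)\quad\text{uniformly}.$$

(b) For each $u\in B_W$, uniformly,
$$E\max_{t\le n}W(x_t)=o(n),\qquad E\max_{j\le n}\Big|\sum_{t<j}[Qu(x_t,a_t)-u(x_t)]\Big|=o(n).$$

*Proof.* (a) For $g\in B_W$, Lemma 4.1 with $G=-g$, together with (7), gives
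$$\sum_{t<n}E_x^\pi g(x_t)\le n\sup_f\mu_f(g)+K_gW(x). \tag{11}$$
It remains to show that $\varepsilon_k:=\sup_f\mu_f(g_k)\to0$. Dini's theorem on $A(x)$ gives $Tg_k\downarrow0$ pointwise. By induction, $T^jg_k\downarrow0$ for each $j$. For a fixed state $z$, (1) gives
$$\varepsilon_k\le T^jg_k(z)+\kappa\gamma^j\|g_1\|_WW(z).$$
Let $k\to\infty$ and then $j\to\infty$.

(b) The first estimate follows from (a) and $\max_{t\le n}W(x_t)\le k+\sum_{t\le n}W_k(x_t)$.

The sum in the second estimate equals $u(x_j)-u(x_0)$ minus the martingale $\sum_{t<j}[u(x_{t+1})-Qu(x_t,a_t)]$. Split $u$ into $u\mathbf 1_{\{W\le k\}}$ and $u\mathbf 1_{\{W>k\}}$. By Doob's inequality, the first part contributes $O(k\sqrt n)$ to the expected maximum modulus of this martingale. The second contributes at most $2\|u\|_W\sum_{t\le n}EW_k(x_t)$. Apply (a). ∎

The next lemma shows that a policy cannot accumulate conditional variance at a rate below $\sigma_*^2$ without incurring linear regret.

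**Lemma 4.3.** Let Assumption 3.3 hold, and let $\varepsilon>0$.

(a) Uniformly, $\sum_{t\le n}E\xi_t^2=O(n)$ and $\sum_{t\le n}E[\xi_t^2;\,|\xi_t|>\varepsilon\sqrt n]=o(n)$.

(b) Let $D_n:=\max_{0\le i\le j\le n}\sum_{t=i}^{j-1}(\sigma_*^2-\Phi_t)$. There is $k$ such that, uniformly,
$$ED_n\le\varepsilon n+kEL_n+o(n).$$
In particular, $EL_n=o(n)$ implies $ED_n=o(n)$.

*Proof.* (a) We have $\xi_t^2\le K\max\{W(x_{t-1}),W(x_t)\}$. With the same $K$, it follows that
$$\xi_t^2\mathbf 1_{\{\xi_t^2>Kk\}}\le K[W_k(x_{t-1})+W_k(x_t)].$$
Use (7) and Lemma 4.2(a).

(b) For each $x$, the functions $(-\Gamma-k\Delta)^+(x,\cdot)$ are upper semicontinuous. By (3), they decrease to $0$ as $k\to\infty$. By Dini's theorem, so do their maxima $g_k(x)$ over $A(x)$, and $g_k\in B_W$. On $\mathbb K$ we have
$$\sigma_*^2-\Phi=-\Gamma+QU-U\le g_k+k\Delta+QU-U.$$
Sum along the trajectory and apply both parts of Lemma 4.2. ∎

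We shall use the martingale central limit theorem in the following form [1, §18]. For an array of martingale differences satisfying the Lindeberg condition, the row sums converge in law to $Z$ if the sums of the conditional variances converge in probability to $1$. If, for each $s\in[0,1]$, the conditional variances up to index $\lfloor ns\rfloor$ have sums converging in probability to $s$, then the partial sum processes converge to Brownian motion.

Whenever $\sigma_*>0$, we divide $C$ by $\sigma_*$ and so assume that $\sigma_*=1$.

## 5 Proof of Theorem 3.6

**Proof of (a).** By (2),
$$S_n-n\rho_*\ge-\sum_{t<n}[Qh(x_t,a_t)-h(x_t)].$$
By Lemma 4.2(b), the right-hand side divided by $n$ tends to $0$ in $L^1$, hence a.s. along a subsequence. This proves the inequality.

Under $f\in\mathbf F$, the chain is positive Harris by (1). Therefore $S_n/n\to\mu_f(C_f)$ a.s. from every initial state [16, Theorem 17.0.1]. Both kinds of optimality are thus equivalent to $\mu_f(C_f)=\rho_*$. ∎

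Assumption 3.3 is in force for the rest of §5 and throughout §6.

**Lemma 5.1.** Let $\sigma_*=1$. There is $K_0$ with the following property. For each $z>0$ and all sufficiently large $n$,
$$P_x^\pi\big(S_n-n\rho_*\ge(z-K_0)\sqrt n,\ W(x_n)\le\sqrt n\big)\ge\Psi(z)/4$$
for all $\pi\in\Pi$ and all $x$ with $W(x)\le\sqrt n$.

*Proof.* Take any sequence of such pairs $(\pi,x)$, indexed by $n$. By (7), $P(W(x_n)>\sqrt n)\to0$. Off this event, $|h(x_0)|+|h(x_n)|\le Kn^{1/4}$. By (8), it suffices to find $K_1$, depending only on the model, such that
$$\liminf_nP\big(M_n+L_n\ge(z-K_1)\sqrt n\big)\ge\Psi(z)/2.$$
We may then take $K_0=K_1+1$.

Let $\pi'$ follow $\pi$ until $L_t>n^{3/4}$ and use $f_*$ afterwards. The two laws of the history up to $x_n$ agree on $\{L_n\le n^{3/4}\}$. Since $EM_n^2=O(n)$, for each fixed $y$ we have
$$P^\pi(M_n+L_n<y\sqrt n)\le P^{\pi'}(M_n<y\sqrt n)+o(1).$$

We now work under $\pi'$. Here $L_n\le n^{3/4}+K\max_{t<n}W(x_t)$, so $EL_n=o(n)$ and $ED_n=o(n)$. Let $\tau:=n\wedge\inf\{t:\langle M\rangle_t\ge n\}$. Then
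$$n-D_n\le\langle M\rangle_\tau\le n+\max_{t<n}\Phi_t.$$
Lemmas 4.2(b) and 4.3(a) and the central limit theorem give $M_\tau/\sqrt n\Rightarrow Z$.

By (7), $E[(M_n-M_\tau)^2|\mathcal F_\tau]\le K(n+W(x_\tau))$. Choose $K_1$ with $K_1^2\ge4K$. On $\{W(x_\tau)\le n\}$, whose probability tends to $1$, Chebyshev's inequality gives
$$P(M_n-M_\tau\ge-K_1\sqrt n\mid\mathcal F_\tau)\ge1/2.$$
Intersecting with $\{M_\tau\ge z\sqrt n\}$ finishes the proof. ∎

**Proof of (b).** By (8), $(S_n-n\rho_*)^-$ is $O(\sqrt n)$ in $L^2$. Passing to an a.s. convergent subsequence gives $J_2\ge0$, which is (4) when $\sigma_*=0$.

Let $\sigma_*=1$ and $z>K_0$, and put $p:=\Psi(z)/4$. Define
$$l_k:=(k!)^3,\qquad j_k:=\max\Big\{1,\Big\lfloor\frac{\log k}{\log(1/p)}\Big\rfloor\Big\},\qquad n_1:=0,\qquad n_{k+1}:=n_k+j_kl_k.$$
Then $n_k\le2j_kl_k/k^3$. Hence $n_{k+1}\sim j_kl_k$, $k\sqrt{n_k}=o(\sqrt{l_k})$ and $\log\log n_{k+1}\sim\log k$. By Markov's inequality and the Borel–Cantelli lemma, a.s. for all large $k$,
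$$W(x_{n_k})\le\sqrt{l_k},\qquad S_{n_k}-n_k\rho_*\ge-k\sqrt{n_k}. \tag{12}$$

Divide $[n_k,n_{k+1})$ into $j_k$ blocks of length $l_k$. Let $E_k$ be the event that every block has cost at least $l_k\rho_*+(z-K_0)\sqrt{l_k}$ and leads to a state with $W\le\sqrt{l_k}$.

The continuation of a policy after a given history is again a policy, so Lemma 5.1 applies to the blocks in succession. For large $k$, on $\{W(x_{n_k})\le\sqrt{l_k}\}$, the conditional probability of $E_k$ given the history up to $x_{n_k}$ is at least $p^{j_k}\ge1/k$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_k$ occur a.s. Together with (12), this gives
$$J_2\ge\lim_k\frac{(z-K_0)j_k\sqrt{l_k}}{\sqrt{2j_kl_k\log k}}=\frac{z-K_0}{\sqrt{2\log(4/\Psi(z))}}\quad\text{a.s.}$$
The last expression tends to $1$ as $z\to\infty$, which proves (4).

If $f\notin\mathbf F_{eac}$, then $J_2=\infty$ a.s. Let $f\in\mathbf F_{eac}$. For a $W$-geometrically ergodic chain with $C_f^2\le KW$, [16, Theorem 17.0.1] states that $J_2$ equals a.s. the square root of the stationary asymptotic variance, including when this variance is zero. Use (8) with $h_f:=\sum_t(Q_f^tC_f-\rho_*)$ in place of $h$, so that the term $L_n$ disappears. By (1) and (9), both that variance and $V(f,x)$ equal $\mu_f(Q_f(h_f^2)-(Q_fh_f)^2)$. Thus $J_2=V(f,x)^{1/2}$ a.s., and the remaining assertions follow. ∎

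## 6 Proof of Theorem 3.7

If $\sigma_*=0$, then (a) and (d) are immediate. So let $\sigma_*=1$, and fix $x$.

For $\mathcal F_t$-measurable weights $\theta_t\in[0,1]$, we call $N_n=\sum_{t<n}\theta_t\xi_{t+1}$ a *transform* of $M$, and write $\langle N\rangle_n=\sum_{t<n}\theta_t^2\Phi_t$. Transforms inherit the estimates of Lemma 4.3(a). In the next two lemmas the policy and the weights may depend on $n$, and $n$ may run through a subsequence.

**Lemma 6.1.** Let $N$ be a transform such that $\langle N\rangle_{\lfloor ns\rfloor}/n\to s$ in $L^1$ for each $s\in[0,1]$. Then $N_{\lfloor n\cdot\rfloor}/\sqrt n$ converges in law to Brownian motion, and $\max_{t\le n}N_t^2/n$ is uniformly integrable. Moreover, for each $c\in\mathbb R$,
$$n^{-1/2}\Big[N_n+\max_{0\le t\le n}(c\sqrt t-N_t)\Big]$$
converges in law, and in its first two moments, to $Z$ conditioned on $Z>c$.

*Proof.* The first assertion is the functional central limit theorem. Since also $EN_n^2/n\to1$, the sequence $N_n^2/n$ is uniformly integrable. Doob's $L^2$ inequality for the submartingales $(|N_t|/\sqrt n-k)^+$ transfers this property to the maximum.

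By the continuous mapping theorem and time reversal, the displayed variable converges in law to
$$\max_{0\le s\le1}\big(B_s+c\sqrt{1-s}\big),$$
where $B$ is a Brownian motion. For $y>c$, let $\tau$ be the first $s$ with $B_s+c\sqrt{1-s}=y$. Then $P(\tau=1)=0$ and $\{B_1>y\}\subset\{\tau<1\}$. On $\{\tau<1\}$, the strong Markov property gives the event $\{B_1>y\}$ conditional probability $\Psi(c)$. Hence $P(\tau\le1)=\Psi(y)/\Psi(c)$, which identifies the limit. The moments converge by uniform integrability. ∎

**Lemma 6.2.** Let $\psi$ be convex, with $\psi''$ bounded and Lipschitz. Let $N$ be a transform, let $i=i(n)\le n$, and let $Y=Y(n)$ be square integrable and $\mathcal F_i$-measurable. Suppose that, for some $s>0$,
$$\big(s-(\langle N\rangle_n-\langle N\rangle_i)/n\big)^+\to0\quad\text{in probability}.$$
Then, with $Z$ independent of $Y$,
$$E\psi\big(Y+(N_n-N_i)/\sqrt n\big)\ge E\psi(Y+\sqrt s\,Z)-o(1).$$

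*Proof.* For $t\ge i$, put
$$y_t:=Y+\frac{N_t-N_i}{\sqrt n},\qquad\zeta_t:=y_{t+1}-y_t,\qquad q_t:=E(\zeta_t^2|\mathcal F_t),\qquad s_t:=\Big(s-\sum_{j=i}^{t-1}q_j\Big)^+.$$
Then $s_{t+1}$ is $\mathcal F_t$-measurable and $0\le s_t-s_{t+1}\le q_t$. The functions $\psi_q(y):=E\psi(y+\sqrt qZ)$ are convex, and their second derivatives obey the same bounds as $\psi''$.

Note that $\psi_{s_t}(y)$ is the average of $\psi_{s_{t+1}}(y+\sqrt{s_t-s_{t+1}}\,Z)$ over $Z$. Expand $\psi_{s_{t+1}}$ to second order at $y_t$, both in this average and in $\psi_{s_{t+1}}(y_t+\zeta_t)$. With $\omega(y):=y^2\min(1,|y|)$, we obtain
$$\begin{aligned}E[\psi_{s_{t+1}}(y_{t+1})|\mathcal F_t]-\psi_{s_t}(y_t)\ge{}&\tfrac12\psi_{s_{t+1}}''(y_t)\,(q_t-s_t+s_{t+1})\\&-KE[\omega(\zeta_t)|\mathcal F_t]-K\omega(\sqrt{q_t}).\end{aligned}$$
The first term on the right is nonnegative.

Fix $\varepsilon>0$ and let $e_t:=E[\zeta_t^2\mathbf 1_{\{|\zeta_t|>\varepsilon\}}|\mathcal F_t]$, so that $q_t\le\varepsilon^2+e_t$. Both $E[\omega(\zeta_t)|\mathcal F_t]$ and $\omega(\sqrt{q_t})$ are at most $2\varepsilon q_t+2e_t$. For the latter, distinguish whether $q_t\le2\varepsilon^2$. By Lemma 4.3(a), and since $\varepsilon$ is arbitrary, the expected errors sum to $o(1)$.

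Therefore $E\psi_{s_n}(y_n)\ge E\psi_s(Y)-o(1)$. Finally, $\psi_{s_n}\le\psi+Ks_n$ and $Es_n\to0$. ∎

The function in the next lemma is the smooth fit solution of an ergodic control problem for an Ornstein–Uhlenbeck process that can only be pushed upward.

**Lemma 6.3.** Let $c\in\mathbb R$ and $r=m(c)$. Define $b$ and $\lambda$ by
$$2b:=c+\frac1{r-c},\qquad\lambda:=(b-c)^2.$$
Then $c<b<r$ and $\lambda=v(c)+(r-b)^2$. Moreover, there is a nonnegative, nondecreasing, convex function $\psi$, with $\psi''$ bounded and Lipschitz, such that
$$\psi''(y)-y\psi'(y)\ge\lambda-(y-b)^2\qquad\forall y\in\mathbb R. \tag{13}$$

*Proof.* From $v(c)=1-r(r-c)$ we get
$$b-c=\frac{(r-c)^2+v(c)}{2(r-c)},\qquad r-b=\frac{(r-c)^2-v(c)}{2(r-c)}.$$
These formulas give $b>c$ and the identity for $\lambda$.

The mean excess $m(y)-y$ has derivative $-v(y)<0$. If $\zeta$ has the law of $Z-c$ given $Z>c$, it follows that
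$$E\zeta^2=2\int_0^\infty P(\zeta>t)\,[m(c+t)-c-t]\,dt<2(r-c)^2.$$
Hence $v(c)<(r-c)^2$, a classical inequality for the normal law, and so $b<r$.

The Mills ratio $\chi(y):=\Psi(y)/\varphi(y)=\int_0^\infty e^{-yt-t^2/2}dt$ satisfies $\chi'=y\chi-1$ and $\chi(c)=1/r$. Put
$$p(y):=y-2b+\frac r{r-c}\,\chi(y).$$
Substitution gives $p(c)=0$ and $p'-yp=\lambda-(y-b)^2$, whence $p'(c)=0$. The integral formula shows that, on $[c,\infty)$, $p''$ is positive and bounded and $p'\le1$. Thus $p\ge0$ and $0\le p'\le1$ there.

Take $\psi(y):=\int_c^{\max(y,c)}p(t)\,dt$. Then (13) is an equality for $y\ge c$. For $y<c$ it holds because $(y-b)^2>\lambda$. ∎

**Proof of (6) and of (a).** Let $r=m_0(c)$, and let $\pi_n$ satisfy the regret constraint in (c). By (10) and Lemma 4.3(b),
$$(1-\langle M\rangle_n/n)^+\le D_n/n\to0\quad\text{in }L^1.$$
The function $\psi(y):=((y-c)^+)^2$ is the uniform limit of its symmetric mollifications, to which Lemma 6.2 applies. Hence
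$$\liminf_nE\psi(M_n/\sqrt n)\ge E\psi(Z)=v_0(c)+(r-c)^2.$$

Let $r_n:=\max(r,EL_n/\sqrt n)$, so that $r_n\to r$. The variable $Y_n:=(M_n+L_n-EL_n)/\sqrt n+r_n$ has mean $r_n$ and is at least $M_n/\sqrt n$. Thus
$$\frac1n\operatorname{Var}(M_n+L_n)+(r_n-c)^2=E(Y_n-c)^2\ge E\psi(M_n/\sqrt n).$$
With (10), this proves (6).

The argument did not use $\mathbf F_{eac}\ne\mathbf F$. Under the hypothesis of (a) it applies for every $c$, and $v_0(c)\to1$ as $c\to-\infty$. This proves (a). ∎

**Proof of the lower bound in (5).** Let $r=m(c)$, $R(\pi,x)\le r$ and $V:=V(\pi,x)<\infty$. Take $b,\lambda,\psi$ from Lemma 6.3.

Inequality (13) controls second moments about $b$. To pass to variances we need the normalized mean to stay within $r-b$ of $b$, whereas $EL_n/\sqrt n$ may oscillate between $0$ and $r$. We therefore mix $M+L$ with a reflected process built from the same noise.

*Step 1: the reflected process.* Define a transform $N$ recursively by $\theta_t:=\mathbf 1\{\langle N\rangle_t<t\}$. Then
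$$n-1-D_n\le\langle N\rangle_n\le n+\max_{t<n}\Phi_t.$$
For the upper bound, consider the last $t<n$ with $\theta_t=1$, if there is one. For the lower bound, let $i$ be the last $t<n$ with $\theta_t=0$, which exists since $\theta_0=0$. Then $\langle N\rangle_n\ge i+\sum_{t=i+1}^{n-1}\Phi_t$.

By Lemmas 4.2(b) and 4.3(b), $\langle N\rangle_n/n\to1$ in $L^1$. Put $\Lambda_n:=\max_{0\le t\le n}(c\sqrt t-N_t)$. By Lemma 6.1, the mean and variance of $(N_n+\Lambda_n)/\sqrt n$ tend to $r$ and $v(c)$.

*Step 2: the mixture.* Fix $\eta\in(0,1)$ with $\eta r\le2(r-b)$, and set
$$X_n:=(1-\eta)(N_n+\Lambda_n)+\eta(M_n+L_n).$$
By (10), all limit points of $EX_n/\sqrt n$ lie in $[(1-\eta)r,r]\subset[2b-r,r]$. Variance is a convex function on $L^2$, so
$$\Sigma:=\limsup_nE(X_n/\sqrt n-b)^2\le(1-\eta)v(c)+\eta V+(r-b)^2. \tag{14}$$

*Step 3: $\Sigma\ge\lambda$.* The process $X$ is the sum of a nondecreasing process and the transform $N'$ with weights $(1-\eta)\theta_t+\eta\ge\theta_t$. In particular, the increments of $\langle N'\rangle$ dominate those of $\langle N\rangle$.

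Fix $\varepsilon\in(0,1)$, and put $n_k:=\lceil e^{2\varepsilon k}\rceil$ and $Y_k:=X_{n_k}/\sqrt{n_k}$. By (14), the $Y_k$ are bounded in $L^2$ by a constant independent of $\varepsilon$. Also,
$$Y_{k+1}\ge\sqrt{n_k/n_{k+1}}\;Y_k+(N'_{n_{k+1}}-N'_{n_k})/\sqrt{n_{k+1}}.$$
Since $\psi$ is nondecreasing, Lemma 6.2 with $s=1-e^{-2\varepsilon}$ gives
$$E\psi(Y_{k+1})\ge E\,\mathcal P_\varepsilon\psi(Y_k)-o(1),\qquad\mathcal P_t\psi(y):=E\psi\big(e^{-t}y+\sqrt{1-e^{-2t}}\,Z\big).$$
Here replacing $\sqrt{n_k/n_{k+1}}$ by $e^{-\varepsilon}$ costs $o(1)$, because $\psi'$ grows at most linearly.

The Ornstein–Uhlenbeck semigroup $\mathcal P_t$ has generator $\psi\mapsto\psi''-y\psi'$. Dynkin's formula and (13) give
$$\mathcal P_\varepsilon\psi(y)-\psi(y)\ge\int_0^\varepsilon\big[\lambda-(e^{-t}y-b)^2-(1-e^{-2t})\big]dt\ge\varepsilon[\lambda-(y-b)^2]-K\varepsilon^2(1+y^2).$$
Consequently, with $K$ independent of $\varepsilon$,
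$$\liminf_k\,[E\psi(Y_{k+1})-E\psi(Y_k)]\ge\varepsilon(\lambda-\Sigma-K\varepsilon).$$
The sequence $E\psi(Y_k)$ is bounded, so the left-hand side is at most $0$. Letting $\varepsilon\downarrow0$ gives $\Sigma\ge\lambda$.

Since $\lambda=v(c)+(r-b)^2$, comparison with (14) yields $V\ge v(c)$. ∎

**Proof of attainment in (b) and (c).** Choose $\bar f\in\mathbf F\setminus\mathbf F_{eac}$. Then
$$\delta:=\mu_{\bar f}(\Delta_{\bar f})=\mu_{\bar f}(C_{\bar f})-\rho_*>0.$$
We alternate between $\bar f$ and $f_*$ so that $L$ follows a prescribed target.

*Step 1: the policy.* Given $n$, let $n':=j^3$, where $(j+1)^3\le n<(j+2)^3$. Thus $n'/n\to1$. The target is
$$\Lambda_t:=\max_{0\le s\le t}(c\sqrt s-M_s)\ \text{ in (b)},\qquad\Lambda_t:=(c\sqrt n-M_{n'})^+\,\mathbf 1_{\{t\ge n'\}}\ \text{ in (c)}.$$
In both cases $\Lambda_t$ is nonnegative, nondecreasing in $t$, and a function of the history up to $x_t$. Moreover,
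$$\Lambda_n\le|c|\sqrt n+\max_{t\le n}|M_t|,\qquad\text{so}\qquad E\Lambda_n^2=O(n). \tag{15}$$

Let $I_t$ indicate that $\bar f$ is scheduled at time $t$, and let $\nu_t:=\sum_{s<t}I_s$. In the block $[i^3,(i+1)^3)$, use $\bar f$ for the first
$$\min\big\{(i+1)^3-i^3,\ \lfloor\Lambda_{i^3}/\delta\rfloor-\nu_{i^3}\big\}$$
stages, and use $f_*$ for the rest. By induction this number is nonnegative, and $\delta\nu_t\le\Lambda_t$ for all $t$. In case (b) the rule depends on neither $n$ nor $x$.

*Step 2: the martingale.* By (15), $E\nu_n=O(\sqrt n)$. Since $I_tW(x_t)\le kI_t+W_k(x_t)$, Lemma 4.2(a) gives
$$\sum_{t<n}E[I_tW(x_t)]=o(n). \tag{16}$$
Now $\Phi-1=\Gamma-(QU-U)$ and $|\Gamma(x_t,a_t)|\le KI_tW(x_t)$. By (16) and Lemma 4.2(b),
$$E\max_{t\le n}|\langle M\rangle_t-t|=o(n).$$
So Lemma 6.1 applies to $M$. In particular, $\Lambda_n^2/n$ is uniformly integrable, and $(\Lambda_n-\Lambda_{n'})/\sqrt n\to0$ in probability.

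*Step 3: $L_n$ is close to $\Lambda_n$.* By (9), the function $w:=\sum_t(Q_{\bar f}^t\Delta_{\bar f}-\delta)$ satisfies $|w|\le K\sqrt W$ and $\Delta_{\bar f}-\delta=w-Q_{\bar f}w$. Since $\Delta_{f_*}=0$,
$$L_n-\delta\nu_n=\sum_{t<n}I_t[w(x_{t+1})-Qw(x_t,a_t)]+\sum_{t<n}I_t[w(x_t)-w(x_{t+1})].$$
The first sum is a martingale, and its second moment is $o(n)$ by (16).

The second sum telescopes to two terms in each of $O(n^{1/3})$ blocks. The length of each run of $\bar f$ is determined at the start of its block, so (7) bounds the $L^2$ norm of each term by a constant. Hence $L_n-\delta\nu_n=o(\sqrt n)$ in $L^2$.

If $\Lambda_{n'}\le3\delta j^2$, the block starting at $n'=j^3$ is long enough to give $\nu_n\ge\lfloor\Lambda_{n'}/\delta\rfloor$. In that case
$$0\le\Lambda_n-\delta\nu_n\le\Lambda_n-\Lambda_{n'}+\delta.$$
By (15), the excluded event has probability $O(n/j^4)\to0$. Thus $(\Lambda_n-\delta\nu_n)/\sqrt n\to0$ in probability, and also in $L^2$ by uniform integrability. From (8) we conclude that
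$$S_n-n\rho_*=M_n+\Lambda_n+o(\sqrt n)\quad\text{in }L^2.$$

*Step 4: the limits.* In case (b), Lemma 6.1 gives the stated convergence. In particular, $R_n/\sqrt n\to m(c)=r$ and $V_n/n\to v(c)$.

In case (c), $E(M_n-M_{n'})^2=O(n-n')=o(n)$, so
$$M_n+\Lambda_n=\max(M_n,c\sqrt n)+o(\sqrt n)\quad\text{in }L^2.$$
Lemma 6.1 now gives $R_n/\sqrt n\to m_0(c)=r$ and $V_n/n\to v_0(c)$. ∎

**Proof of (d).** Let $\mathbf F_{eac}=\mathbf F$. The Borel set $\{\Delta>0\}$ has $\sigma$-compact sections. By the Arsenin–Kunugui theorem, its projection $\mathbf B$ on $\mathbf X$ is Borel, and there is a measurable selector $e$ on $\mathbf B$ with $\Delta(y,e(y))>0$.

Given $f\in\mathbf F$, let $f'$ equal $e$ on $\mathbf B$ and $f$ elsewhere. Since $f'\in\mathbf F_{eac}$, we have $\mu_{f'}(\Delta_{f'})=0$, and hence $\mu_{f'}(\mathbf B)=0$. It follows that $\mu_{f'}$ is invariant for $Q_f$. By (1), $\mu_f=\mu_{f'}$, so $\mu_f(\mathbf B)=0$.

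Since $\Delta\le KW\mathbf 1_{\mathbf B}$, inequality (11) with $g=W\mathbf 1_{\mathbf B}$ shows that $E_x^\pi L_n$ is bounded in $n$ and $\pi$. By (10), part (a) applies to every sequence of policies. ∎

## 7 Additional comments

**Remark 7.1.** When $\sigma_*>0$ and $\mathbf F_{eac}\ne\mathbf F$, the frontier (5) depends on the model only through $\sigma_*$. For example, $c=0$ shows that a regret of $\sigma_*\sqrt{2n/\pi}$ lowers the variance to $(1-2/\pi)\sigma_*^2\approx0.363\,\sigma_*^2$. With the same regret and a known horizon, the optimum is about $0.135\,\sigma_*^2$.

The difference arises because a controller who knows the horizon can postpone all corrections until near the end. A single policy must keep the variance small at all large times, and it does so by approximately reflecting the excess cost at the curve $c\,\sigma_*\sqrt n$. Since $v(c)\to0$ as $c\to\infty$, the infimum of $V$ over all EAC-optimal policies is $0$ in this setting. Some restriction on the regret is therefore necessary in any extension of [7, Theorem 3.8] to $\Pi$.

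**Remark 7.2.** Theorem 3.6(a) removes Assumption 3.3 from [7, Theorem 3.7(b)]. For countable state spaces, sample-path optimality under a Lyapunov condition goes back to [3]; see also [2]. The stronger inequality $\liminf_nS_n/n\ge\rho_*$ of [7, Theorem 3.7(a)] can fail without Assumption 3.3. A failure of this kind was exhibited in [4], and the following example fits our hypotheses.

Let $\mathbf X=\{0,2,3,\dots\}$, $W(x)=\max(1,x)$ and $C(x,a)=-x$. Every state $k\ge2$ leads to $0$. At $0$ the action set is $\{0\}\cup\{1/k:k\ge2\}$. Action $1/k$ leads to $k$ with probability $1/(k\log k)$, and in all other cases the state remains $0$.

Assumption 3.1 is immediate. Assumption 3.2 holds because $QW\le3$ and $Q(\{0\}|\cdot)\ge1/4$. Now use $k=\lceil t\log\log t\rceil$ at all large times $t$ spent at $0$. The process is at $0$ at least every other stage, and $\sum_t(t\log t\log\log t)^{-1}=\infty$. Hence infinitely many jumps occur a.s., and $\liminf_nS_n/n=-\infty$.

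**Remark 7.3.** By Remark 3.4, Theorems 3.6 and 3.7 apply to every model satisfying the hypotheses of the main theorems of [7], including the inventory system discussed in [7, §4].

## References

[1] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, New York, 1999.

[2] V.S. Borkar, *Topics in Controlled Markov Chains*, Pitman Res. Notes in Math. 240, Longman, Harlow, 1991.

[3] R. Cavazos-Cadena and E. Fernández-Gaucherand, *Denumerable controlled Markov chains with average reward criterion: sample path optimality*, Math. Methods Oper. Res., 41 (1995), pp. 89–108.

[4] R. Cavazos-Cadena, R. Montes-de-Oca and K. Sladký, *A counterexample on sample-path optimality in stable Markov decision chains with the average reward criterion*, J. Optim. Theory Appl., 163 (2014), pp. 674–684.

[5] O. Hernández-Lerma and J.B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York, 1996.

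[6] O. Hernández-Lerma and J.B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York, 1999.

[7] O. Hernández-Lerma, O. Vega-Amaya and G. Carrasco, *Sample-path and variance minimization of Markov control processes with average cost criteria*, short version of [8].

[8] O. Hernández-Lerma, O. Vega-Amaya and G. Carrasco, *Sample-path optimality and variance-minimization of average cost Markov control processes*, SIAM J. Control Optim., 38 (1999), pp. 79–93.

[9] Y. Kadota, *A minimum average-variance in Markov decision processes*, RIMS Kôkyûroku, No. 978, Kyoto University.

[10] I. Karatzas, *A class of singular stochastic control problems*, Adv. Appl. Probab., 15 (1983), pp. 225–254.

[11] M. Kurano, *Markov decision processes with a minimum-variance criterion*, J. Math. Anal. Appl., 123 (1987), pp. 572–583.

[12] P. Mandl, *On the variance in controlled Markov chains*, Kybernetika, 7 (1971), pp. 1–12; and *A connection between controlled Markov chains and martingales*, Kybernetika, 9 (1973), pp. 237–241.

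[13] P. Mandl and M.R. Romera Ayllón, *On controlled Markov processes with average cost criterion*, Kybernetika, 23 (1987), no. 6.

[14] S. Mannor and J.N. Tsitsiklis, *Mean-variance optimization in Markov decision processes*, arXiv:1104.5601, 2011.

[15] A.F. Mendoza-Pérez and O. Hernández-Lerma, *Asymptotic normality of discrete-time Markov control processes*, J. Appl. Probab., 47 (2010), pp. 778–795.

[16] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, London, 1993.

[17] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*, Springer, Berlin, 2019.

[18] B. Sayedana, P.E. Caines and A. Mahajan, *Concentration of cumulative reward in Markov decision processes*, arXiv:2411.18551, 2024.

[19] Q.X. Zhu and X.P. Guo, *Markov decision processes with variance minimization: a new condition and approach*, Stoch. Anal. Appl., 25 (2007), pp. 577–592.
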